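\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}

\title{Softmax Regression with Vanishing Total Regularization:\\ Target-Dependent Weights and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every attention layer of a large language model uses softmax units to turn scores into probabilities. Deng, Li and Song (2023) modeled the training of one unit by the problem
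\begin{align*}
\min_{x\in\R^d}\ 0.5\|\langle\exp(Ax),{\bf 1}_n\rangle^{-1}\exp(Ax)-b\|_2^2+0.5\|\diag(w)Ax\|_2^2,
\end{align*}
where $A\in\R^{n\times d}$, $b\ge{\bf 0}_n$ and $\|b\|_1\le1$. They solved it in $\wt O(\nnz(A)+d^\omega)$ time, given weights $w_i^2\ge100$ and a starting point exponentially close to the optimum.

We obtain this running time from the origin, for every $A$ and $b$, as soon as $w_i^2\ge C(b_i^2+1/n)/\ln^2n$. The total weight $\sum_iw_i^2$ that is needed drops from $100n$ to $O(1/\ln^2n)$. For diffuse targets, the method runs in polynomial time with $w_i^2$ as small as $O(1/n^2)$.

We also prove matching NP-hardness results. In particular, suppose that $\|b\|_\infty\le\beta=n^{-a}$ and that all weights equal $\lambda$. The problem passes from NP-hard to polynomial time at $\lambda=\beta/\ln(n\beta)$ if $0<a<2/3$, and at $\lambda=\beta/\sqrt8$ if $2/3<a<1$. Both leading constants are exact.
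\end{abstract}

\section{Introduction}

Large language models are built from attention layers \cite{vsp+17}. Given queries, keys and values $Q,K,V\in\R^{n\times d}$, such a layer applies the softmax function to each row of $QK^\top$ and multiplies the result by $V$. A single row is therefore the softmax of a linear function of a $d$-dimensional vector. Deng, Li and Song \cite{dls23} asked how fast one such row can be fitted to a prescribed target.

\begin{definition}[Regularized Softmax Regression \cite{dls23}]\label{def:problem}
Let $A\in\R^{n\times d}$ have rank $d$. Let $b\in\R^n$ satisfy $b\ge{\bf 0}_n$ and $\|b\|_1\le1$. Let $w\in\R^n$ have positive entries, and put $W:=\diag(w)$. The task is to minimize
\begin{align*}
L(x):=0.5\|\langle\exp(Ax),{\bf 1}_n\rangle^{-1}\exp(Ax)-b\|_2^2+0.5\|WAx\|_2^2 .
\end{align*}
\end{definition}

The main theorem of \cite{dls23} makes three assumptions:
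\begin{itemize}
\item large weights, $w_i^2\ge100+l/\sigma_{\min}(A)^2$ for all $i$ and some $l>0$;
\item norm bounds $\|A\|\le R$ and $\|x^*\|_2\le R$, where $x^*$ is the minimizer and $R\ge10$;
\item a starting point with $\|x_0-x^*\|_2\le0.1\,l\,n^{-1.5}\exp(-30R^2)$.
\end{itemize}
It concludes that $\log(\|x_0-x^*\|_2/\epsilon)$ approximate Newton steps, each of cost $\wt O(\nnz(A)+d^\omega)$, come within distance $\epsilon$ of $x^*$.

The first assumption is the serious one. It makes $L$ strongly convex on all of $\R^d$, after which the other two are easy to remove. It also forces $\|Ax^*\|_2\le0.15$, because $L(x^*)\le L({\bf 0}_d)\le1$. The fitted distribution is then close to uniform, whatever the target is. In this paper we study how much weight each row needs, as a function of the target.

\subsection{Our Result}

Throughout the paper we write
\begin{align}\label{eq:S}
\lambda:=\min_{i\in[n]}w_i,\qquad S:=\frac1n\Big(\|W^{-1}b\|_2+\frac{\|b\|_1}{\lambda\sqrt n}\Big).
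\end{align}
The number $S$ will bound how far the target can pull $WAx$ away from the origin.

\begin{definition}[Admissible weights]\label{def:adm}
Let $\gamma\in(0,1/2]$, and let $C_\gamma$ be the constant fixed in Section~\ref{sec:notation}. We call $w$ $\gamma$-admissible for $b$ if $\lambda\ge3$, or if both of the following hold.
\begin{itemize}
\item The smallest weight meets the floor condition
\begin{align}
n\lambda\ge C_\gamma\quad\text{and}\quad\|b\|_2\le\frac{\gamma}{20}\sqrt n\,\lambda\ln(n\lambda).\tag{F}
\end{align}
\item Each row $i\in[n]$ meets at least one of the conditions
\begin{align}
b_i&\le(1-\gamma)\sqrt8\,w_i,\tag{A}\\
b_i&\le(1-\gamma)\,w_i\ln(nw_i)\quad\text{and}\quad w_i\ge S.\tag{B}
\end{align}
\end{itemize}
\end{definition}

These conditions do not involve $A$, and they can be checked in $O(n)$ time.

\begin{theorem}[Main Result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
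Consider the problem of Definition~\ref{def:problem}.
\begin{itemize}
\item Assume that $w$ is $\gamma$-admissible for $b$, for a constant $\gamma$.
\item Let $l\in(0,1]$ satisfy $A^\top W^2A\succeq l\cdot I_d$, and let $\epsilon,\delta\in(0,0.1)$.
\end{itemize}
Then $L$ has a unique global minimizer $x^*$. Algorithm~\ref{alg:main}, which starts at the origin,
\begin{itemize}
\item performs $O(S/\lambda+\log(1/(l\epsilon)))$ iterations, where $S/\lambda\le\sqrt n$ always, and $S/\lambda=O(1)$ if $\lambda\ge n^{-2/3}\ln^{1/3}n$;
\item takes $\wt O(n+\nnz(A)+d^\omega)$ time in each of them;
\item returns $\wt x$ such that $\|\wt x-x^*\|_2\le\epsilon$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

The setting of \cite{dls23} falls under the simple case $\lambda\ge3$. The next statement shows how much further admissibility reaches. For $a\in(0,1)$ and $\beta:=n^{-a}$, put
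\begin{align*}
\lambda^*:=\begin{cases}\beta/\ln(n\beta)&\text{if }a<2/3,\\ \beta/\sqrt8&\text{if }a\ge2/3.\end{cases}
\end{align*}

\begin{corollary}\label{cor:main}
Fix $a\in(0,1)$ and $\eta\in(0,1/2)$, and let $n$ be sufficiently large.
\begin{itemize}
\item Part 1. Let $b$ be any target, and let $w_i\ge\max\{5b_i,100/\sqrt n\}/\ln n$ for all $i$. Then Theorem~\ref{thm:informal} applies with $O(\log(1/(l\epsilon)))$ iterations. The smallest such weights have $\sum_iw_i^2=O(1/\ln^2n)$.
\item Part 2. Let $\|b\|_\infty\le\beta$ and $\lambda\ge(1+\eta)\lambda^*$. Then Theorem~\ref{thm:informal} applies. It takes $O(\log(1/(l\epsilon)))$ iterations if $a<2/3$, and $O(\sqrt n+\log(1/(l\epsilon)))$ iterations otherwise.
\end{itemize}
\end{corollary}

Our second theorem shows that smaller weights make the problem hard for every algorithm.

\begin{theorem}[Hardness]\label{thm:hard}
Fix rational numbers $a\in(0,1)$ and $\eta\in(0,1/2)$, and let $\beta=n^{-a}$. On each of the following classes of rational instances, it is NP-hard to find $x$ with $L(x)\le\min L+n^{-3}$. It is also NP-hard to find a point within distance $n^{-3}$ of a minimizer.
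\begin{itemize}
\item Part 1. $\|b\|_\infty\le\beta$, and all weights equal some $\lambda\ge(1-\eta)\beta/\ln(n\beta)$.
\item Part 2 (for $a>2/3$). $\|b\|_\infty\le\beta$, and all weights equal some $\lambda\ge(1-\eta)\beta/\sqrt8$.
\item Part 3. $b=e_1/2$, $w_1=1$, and all other weights are at least $1/(600\sqrt n\ln n)$.
\end{itemize}
\end{theorem}

Hence $\lambda^*$ is the exact threshold for equal weights whenever $a\ne2/3$. In terms of Definition~\ref{def:adm}, Parts 1 and 2 show that the factor $1-\gamma$ in (B) and in (A) cannot be replaced by $1+\gamma$. The instances of Part 2 also show that $w_i\ge S$ cannot be relaxed to $w_i\ge n^{-c}S$ for any $c>0$. In Part 3 every row satisfies (A), and the second inequality of (F) fails only by a constant factor.

We do not determine the best constants in (F), or the threshold at $a=2/3$. The constant $C_\gamma$ is large, so the gain over $\lambda\ge3$ is asymptotic in $n$. For $a>2/3$ our running time is polynomial but not nearly linear.

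\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:preli} collects notation and tools. Section~\ref{sec:loss} differentiates the loss and locates its sublevel set. Section~\ref{sec:psd} proves that the Hessian is positive definite on that set. Section~\ref{sec:newton} analyzes one Newton step. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}. Section~\ref{sec:main} gives the algorithm and proves the main result.

\section{Related Work}\label{sec:related}

\subsection{Attention Theory}

\paragraph{Convergence and Optimization.}
The closest work is \cite{dls23}. From it we take the problem, and the plan of replacing the Hessian by $A^\top DA$ with a diagonal $D$ that is then sparsified. Its predecessor \cite{lsz23} treats $\exp(Ax)$ without normalization, and obtains convexity by taking $w_i^2$ above a multiple of $b_i^2$. Condition (A) comes from the same completion of a square. The new difficulty is that normalization couples all the rows.

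Later papers carry the method of \cite{dls23} to rescaled softmax \cite{gsy23}, residual units \cite{swy23}, two layers \cite{lswy23} and a full attention layer \cite{gswy23}. They keep a dominant regularizer and a good initial point. We know of no published theorem for Definition~\ref{def:problem} that allows vanishing weights. Global convergence for softmax self-attention under assumptions on the data distribution is studied in \cite{gsb26}. Our inputs are worst-case.

\paragraph{Local Minima and Hardness.}
Under the squared loss, a single logistic neuron can have exponentially many local minima \cite{ahw95}, and training it is NP-hard \cite{s02}. An example in \cite[Appendix B.4]{pcc+26} shows that a regularized two-class squared loss can have several stationary points. These results do not identify how much regularization removes the hardness.

\subsection{Fast Linear Algebra}

\paragraph{Sparsification and Newton Methods.}
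We use the row sampling routine of \cite{dsw22,syyz22} as a black box. Newton methods are known to converge globally for convex functions whose Hessian changes by a bounded factor on small balls \cite{cmtv17,ksj18,cjj+20,d23}. Section~\ref{sec:newton} adapts that standard argument, with Levenberg--Marquardt damping. Our main contributions are in Sections~\ref{sec:loss}, \ref{sec:psd} and~\ref{sec:hard}.

\section{Technique Overview}\label{sec:overview}

\paragraph{Locating the Sublevel Set.}
With small weights, $L$ need not be convex. However, a descent method started at the origin only visits points with $L(x)\le L({\bf 0}_d)$. Raising the $i$-th probability from $1/n$ to $b_i$ saves about $b_i^2/2$ and costs about $w_i^2\ln^2(nb_i)/2$. Condition (B) makes this unprofitable. One could instead lower all the other logits, and (F) makes that unprofitable too. What remains is a linear gain, of size at most $S\|WAx\|_2$. It follows that $\|WAx\|_2=O(S)$ on the sublevel set.

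\paragraph{Hessian is Positive Definite.}
On this set the prediction $p$ has $\|p\|_2^2=O(1/n)$. This makes the effect of normalization small, so the Hessian in the logits is close to $\diag(2p_i^2-p_ib_i+w_i^2)$. A diagonal entry can be positive for two reasons. Under (A), it is positive for every value of $p_i$. Under (B), the $i$-th logit is $O(S/w_i)=O(1)$, so $p_i=O(1/n)$ and $p_ib_i$ is negligible.

\paragraph{Approximate Newton Method.}
The matrix $\diag(2p_i^2+w_i^2)$ changes by a bounded factor when each logit moves by at most $1$. We damp the Newton step until it is that short. No Lipschitz bound on the Hessian is needed, so no norm bound $R$ appears.

\paragraph{Hardness.}
Each reduction reverses one of these arguments. If the first inequality of (B) fails, a row has two potential wells, and the distant one is deeper. If $S\gg\lambda$, many rows that each move slightly can together drag a few rows to $p_i=b_i/4$. There the diagonal entry equals $w_i^2-b_i^2/8$. This is possible precisely for $a>2/3$, which explains the jump in $\lambda^*$. If (F) fails, almost all logits can be pushed down, and the mass they release must be spread over a large independent set.

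\section{Preliminary}\label{sec:preli}

Section~\ref{sec:notation} fixes the notation, Section~\ref{sec:facts} records four facts about softmax, and Section~\ref{sec:sparsify} states the sampling routine.

\subsection{Notations}\label{sec:notation}

The symbol $\circ$ is the entrywise product, and inequalities between vectors are entrywise. We write $\nnz(A)$ for the number of nonzero entries of $A$, and $\omega$ for the matrix multiplication exponent. The notation $\wt O$ hides polylogarithmic factors. Running times count arithmetic operations and evaluations of $\exp$. Bit complexity is treated at the end of Section~\ref{sec:main}.

Let $u:={\bf 1}_n/n$. For $z\in\R^n$, let $\ov z:=\langle u,z\rangle$, and define
\begin{align*}
p(z)&:=\langle\exp(z),{\bf 1}_n\rangle^{-1}\exp(z), &F(z)&:=0.5\|p(z)-b\|_2^2+0.5\|Wz\|_2^2,\\
D(z)&:=2\diag(p(z))^2+W^2, &\cE(z)&:=\|p(z)-u\|_2^2+\|Wz\|_2^2 .
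\end{align*}
Thus $L(x)=F(Ax)$. We omit the argument $z$ when it is clear. Put
\begin{align*}
\cK:=\{z\in\R^n:F(z)\le F({\bf 0}_n)\},\qquad K:=n\lambda .
\end{align*}
We fix $C_\gamma$ so large that every $y\ge C_\gamma$ satisfies
\begin{align}\label{eq:C}
y\ge\frac{144}\gamma,\qquad y^{-\gamma/2}\ln y\le\frac12,\qquad\frac{\ln y}y\le\min\Big\{\frac{\gamma^2}{4096},\frac{e^{-1-8/\gamma}}2\Big\}.
\end{align}
In particular $\ln C_\gamma>\sqrt8$. So under (F), each of (A) and (B) implies
\begin{align}\label{eq:weak}
b_i\le(1-\gamma)\,w_i\ln(nw_i).
\end{align}

\subsection{Basic Facts}\label{sec:facts}

\begin{fact}\label{fac:basic}
Let $z,z',v\in\R^n$ and $t\in[0,1]$.
\begin{itemize}
\item Part 1. $np(z)_i\le\exp(z_i-\ov z)$ for all $i$, and $|\ov z|\le\|Wz\|_2/(\lambda\sqrt n)$.
\item Part 2. $e^{-4\|v\|_\infty}D(z)\preceq D(z+v)\preceq e^{4\|v\|_\infty}D(z)$.
\item Part 3. If $\|p(z)-p(z')\|_1\le1$, then $p((1-t)z+tz')\le2((1-t)p(z)+tp(z'))$.
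\item Part 4. $2(F(z)-F({\bf 0}_n))=\cE(z)-2\langle b,p(z)-u\rangle$.
\end{itemize}
\end{fact}
\begin{proof}
Part 1 follows from Jensen's inequality and Cauchy--Schwarz. For Part 2, adding $v$ changes each probability by a factor of at most $e^{2\|v\|_\infty}$.

In Part 3, the left side is the normalization of the vector with entries $p(z)_i^{1-t}p(z')_i^t$. Each entry is at most $(1-t)p(z)_i+tp(z')_i$. Their sum is at least $\sum_i\min\{p(z)_i,p(z')_i\}\ge1/2$.

For Part 4, expand $\|(p-u)+(u-b)\|_2^2$ and use $\langle p-u,u\rangle=0$.
\end{proof}

\subsection{Sparsification Tool}\label{sec:sparsify}

\begin{lemma}[\cite{dsw22,syyz22}; see Lemma 8.5 of \cite{dls23}]\label{lem:sample}
Let $A\in\R^{n\times d}$, let $D\in\R^{n\times n}$ be a positive diagonal matrix, and let $\delta\in(0,0.1)$. In $O((n+\nnz(A)+d^\omega)\poly\log(n/\delta))$ time one can compute a diagonal matrix $\wt D$ with $O(d\log(n/\delta))$ nonzero entries such that, with probability at least $1-\delta$,
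\begin{align*}
0.9\,A^\top DA\preceq A^\top\wt DA\preceq1.1\,A^\top DA .
\end{align*}
\end{lemma}

\section{Softmax Regression Loss}\label{sec:loss}

Section~\ref{sec:derivatives} computes the derivatives of $F$. Section~\ref{sec:row} compares gain and cost in one row. Section~\ref{sec:sublevel} sums this comparison over the rows.

\subsection{Gradient and Hessian}\label{sec:derivatives}

Some signs below differ from those printed in \cite[Section 5]{dls23}, so we derive the formulas.

\begin{lemma}\label{lem:derivatives}
Let $z,v\in\R^n$ and $p=p(z)$. Put $\nu:=\langle p,p-b\rangle$ and $c_i:=2p_i^2-p_i(b_i+\nu)$.
\begin{itemize}
\item Part 1. $\nabla F(z)=(\diag(p)-pp^\top)(p-b)+W^2z$.
\item Part 2. $v^\top\nabla^2F(z)v=\sum_ic_i(v_i-\langle p,v\rangle)^2+\|Wv\|_2^2$.
\item Part 3. $W^2-3I_n\preceq\nabla^2F(z)\preceq W^2+3I_n$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y:=v-\langle p,v\rangle{\bf 1}_n$. The first two derivatives of $p(z+tv)$ at $t=0$ are
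\begin{align*}
p'=p\circ y,\qquad p''=p\circ y\circ y-\langle p,y\circ y\rangle p .
\end{align*}
Those of $0.5\|p-b\|_2^2$ are $\langle p-b,p'\rangle$ and $\|p'\|_2^2+\langle p-b,p''\rangle$. This gives Parts 1 and 2. Since $|\nu|\le1$, we have $|c_i|\le3p_i$. Part 3 now follows from $\sum_ip_iy_i^2\le\sum_ip_iv_i^2\le\|v\|_2^2$.
\end{proof}

\subsection{Gain and Cost in One Row}\label{sec:row}

\begin{lemma}\label{lem:row}
Suppose that
\begin{itemize}
\item the scalars $v,\beta$ satisfy $nv\ge C_\gamma$ and $0\le\beta\le(1-\gamma)v\ln(nv)$;
\item $s\ge0$ and $r=(e^s-1)/n$.
\end{itemize}
Then $2\beta r\le(1-\gamma/2)(r^2+v^2s^2)+2\beta s/n$.
\end{lemma}
\begin{proof}
If $s\ge(1-\gamma/2)\ln(nv)$, then
\begin{align*}
2\beta r\le\frac{1-\gamma}{1-\gamma/2}\cdot2vsr\le(1-\gamma/2)(r^2+v^2s^2).
\end{align*}
Otherwise $e^s\le(nv)^{1-\gamma/2}$, and
\begin{align*}
2\beta(r-s/n)\le\beta s^2e^s/n\le v^2s^2(nv)^{-\gamma/2}\ln(nv)\le v^2s^2/2 .
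\end{align*}
Here the first step uses $e^s-1-s\le s^2e^s/2$, and the last uses Eq.~\eqref{eq:C}.
\end{proof}

\subsection{Locating the Sublevel Set}\label{sec:sublevel}

\begin{lemma}\label{lem:local}
Suppose that (F) holds, and that Eq.~\eqref{eq:weak} holds for every $i$.
\begin{itemize}
\item Part 1. $nS^2\le4\ln K/K$. Equivalently, $S/\lambda\le2\sqrt{n\ln K/K^3}$.
\item Part 2. For every $z\in\R^n$,
\begin{align*}
2(F(z)-F({\bf 0}_n))\ge\frac\gamma4\cE(z)-2S\sqrt{\cE(z)}\ge-\frac{4S^2}\gamma .
\end{align*}
\item Part 3. For every $z\in\cK$,
\begin{align*}
\|Wz\|_2\le\frac{8S}\gamma,\quad|\ov z|\le1,\quad\|p-u\|_1\le\frac14,\quad\|p\|_2^2\le\frac2n,\quad\langle b,p\rangle\le\frac2n .
\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
The function $\ln(y)/y$ decreases for $y\ge e$. Hence $b_i/w_i^2\le\ln(nw_i)/w_i\le\ln K/\lambda$. Multiplying by $b_i$ and summing gives $\|W^{-1}b\|_2^2\le\ln K/\lambda$. Also $1/(\lambda^2n)=1/(\lambda K)\le\ln K/\lambda$. So $nS\le2\sqrt{\ln K/\lambda}$, which is the claim.

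{\bf Proof of Part 2.}
We first trim the weights. Let
\begin{align*}
v_i:=\min\{w_i,\max\{\lambda,2b_i/\ln K\}\},\qquad\xi_i:=(v_i^2-\lambda^2)^{1/2}.
\end{align*}
Then $\lambda\le v_i\le w_i$ and $b_i\le(1-\gamma)v_i\ln(nv_i)$. The last inequality is Eq.~\eqref{eq:weak} when $v_i=w_i$. Otherwise it follows from $v_i\ge2b_i/\ln K$ and $\gamma\le1/2$. Moreover $\xi_i\le2b_i/\ln K$, so (F) gives $\|\xi\|_2\le\gamma\lambda\sqrt n/10$.

Let $y:=z-\ov z{\bf 1}_n$. We have
\begin{align*}
\|v\circ y\|_2&=(\lambda^2\|y\|_2^2+\|\xi\circ y\|_2^2)^{1/2}\\
&\le(\lambda^2\|z\|_2^2+\|\xi\circ z\|_2^2)^{1/2}+|\ov z|\,\|\xi\|_2\\
&\le(1+\gamma/10)\|Wz\|_2 .
\end{align*}
The second step uses $\|y\|_2\le\|z\|_2$ and the triangle inequality. The third uses $v\le w$ and Part 1 of Fact~\ref{fac:basic}.

Put $s_i:=\max\{0,\ln(np_i)\}$. The same fact gives $s_i\le|y_i|\le|z_i|+|\ov z|$. Also $(e^{s_i}-1)/n=\max\{0,p_i-1/n\}$. Apply Lemma~\ref{lem:row} to $(v_i,b_i,s_i)$ and sum over $i$:
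\begin{align}
2\langle b,p-u\rangle&\le(1-\gamma/2)\big(\|p-u\|_2^2+\|v\circ y\|_2^2\big)+\frac2n\sum_ib_i(|z_i|+|\ov z|)\notag\\
&\le(1-\gamma/4)\cE+2S\sqrt\cE .\label{eq:gain}
\end{align}
The second step uses $(1-\gamma/2)(1+\gamma/10)^2\le1-\gamma/4$, Cauchy--Schwarz and Eq.~\eqref{eq:S}. Part 4 of Fact~\ref{fac:basic} now gives the first inequality of Part 2. Minimizing over $\sqrt\cE$ gives the second.

{\bf Proof of Part 3.}
For $z\in\cK$, Part 2 gives $\sqrt\cE\le8S/\gamma$. By Part 1 and Eq.~\eqref{eq:C},
\begin{align*}
n\cE\le64nS^2/\gamma^2\le1/16 .
\end{align*}
Therefore $|\ov z|\le\sqrt{n\cE}/K\le1$ and $\|p-u\|_1\le\sqrt{n\cE}\le1/4$. Also $\|p\|_2^2=1/n+\|p-u\|_2^2\le2/n$. Finally, Eq.~\eqref{eq:gain} gives $\langle b,p\rangle\le1/n+64S^2/\gamma^2\le2/n$.
\end{proof}

\section{Hessian is Positive Definite on the Sublevel Set}\label{sec:psd}

Section~\ref{sec:diagonal} gives a pointwise criterion for $D(z)$ to approximate the Hessian. Section~\ref{sec:convex} verifies it along every segment between two points of $\cK$.

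\subsection{Comparison with a Diagonal Matrix}\label{sec:diagonal}

\begin{lemma}\label{lem:diagonal}
Let $z\in\R^n$, $p=p(z)$ and $D=D(z)$. Suppose that
\begin{itemize}
\item $\theta:=\|p\|_2^2+\langle b,p\rangle$ is at most $\gamma\lambda/12$;
\item $p_ib_i\le(1-\gamma)D_{i,i}$ for all $i$.
\end{itemize}
Then $\frac\gamma2D\preceq\nabla^2F(z)\preceq2D$.
\end{lemma}
\begin{proof}
Take $v$ with $v^\top Dv=1$, and let $m:=\langle p,v\rangle$. By Lemma~\ref{lem:derivatives},
\begin{align*}
v^\top\nabla^2F(z)v=\sum_i(D_{i,i}-p_ib_i)v_i^2-\nu\sum_ip_iv_i^2-2m\sum_ic_iv_i+m^2\sum_ic_i .
\end{align*}
The first sum lies in $[\gamma,1]$. We bound the other three terms.

Since $|\nu|\le\theta$ and $D_{i,i}\ge2\lambda p_i$, we have $|\nu|p_i\le\frac\theta{2\lambda}D_{i,i}$. Together with $|2p_i^2-p_ib_i|\le D_{i,i}$, this gives $|c_i|\le2D_{i,i}$. We also have $\sum_i|c_i|\le3\theta$, so Cauchy--Schwarz gives $|\sum_ic_iv_i|\le\sqrt{6\theta}$. Finally $|m|\le\|p\|_2\|v\|_2\le\sqrt\theta/\lambda$. The three terms thus have total absolute value at most
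\begin{align*}
\frac\theta{2\lambda}+\frac{2\sqrt6\,\theta}\lambda+\frac{3\theta^2}{\lambda^2}\le\frac{6\theta}\lambda\le\frac\gamma2,
\end{align*}
where the first step uses $\theta/\lambda\le1/24$.
\end{proof}

\subsection{Lower Bound on Hessian}\label{sec:convex}

\begin{lemma}\label{lem:convex}
Suppose that $w$ is $\gamma$-admissible for $b$.
\begin{itemize}
\item Part 1. The set $\cK$ is convex, and $\frac\gamma2D(z)\preceq\nabla^2F(z)\preceq2D(z)$ for all $z\in\cK$.
\item Part 2. $L$ has a unique global minimizer $x^*$. If $Ax\in\cK$, then
\begin{align*}
G(x):=L(x)-L(x^*)\ge\frac\gamma4\|WA(x-x^*)\|_2^2 .
\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
We prove the Hessian bounds at every point $z$ of a segment whose endpoints lie in $\cK$. Then $F$ is convex on the segment, so the segment lies in $\cK$.

If $\lambda\ge3$, the bounds follow from Part 3 of Lemma~\ref{lem:derivatives} and $W^2\preceq D(z)\preceq W^2+2I_n$.

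Otherwise Lemma~\ref{lem:local} applies to the two endpoints. Their predictions are at $\ell_1$ distance at most $1/2$. By Part 3 of Fact~\ref{fac:basic}, the vector $p=p(z)$ satisfies $\|p\|_2^2\le8/n$ and $\langle b,p\rangle\le4/n$. Hence $\theta\le12\lambda/K\le\gamma\lambda/12$.

It remains to check the second hypothesis of Lemma~\ref{lem:diagonal}. If row $i$ satisfies (A), then
\begin{align*}
p_ib_i\le(1-\gamma)\sqrt8\,p_iw_i\le(1-\gamma)(2p_i^2+w_i^2).
\end{align*}
Now let row $i$ satisfy (B). The bounds $\|Wz\|_2\le8S/\gamma$ and $|\ov z|\le1$ pass from the endpoints to $z$. Since $w_i\ge S$, we get $|z_i|\le8/\gamma$, and so $p_i\le e^{1+8/\gamma}/n$. By Eq.~\eqref{eq:C},
\begin{align*}
p_ib_i\le e^{1+8/\gamma}\,\frac{\ln(nw_i)}{nw_i}\,w_i^2\le\frac{w_i^2}2\le(1-\gamma)D_{i,i}.
\end{align*}

{\bf Proof of Part 2.}
Since $WA$ has rank $d$, the function $L$ is coercive and has a minimizer $x^*$. Every minimizer satisfies $Ax^*\in\cK$ and $\nabla L(x^*)={\bf 0}_d$. The inequality follows from Taylor's formula, Part 1 and $D(z)\succeq W^2$. It implies uniqueness.
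\end{proof}

\section{Approximate Newton Method}\label{sec:newton}

Section~\ref{sec:update} defines the update, and Section~\ref{sec:progress} bounds its progress.

\subsection{Definition and Update Rule}\label{sec:update}

\begin{definition}[Damped update]\label{def:update}
Given $x\in\R^d$, let $g:=\nabla L(x)$. For $\mu=1,2,4,\dots$, let
\begin{align*}
H_\mu:=A^\top(D(Ax)+(\mu-1)W^2)A .
\end{align*}
Let $\wt H_\mu$ be any symmetric matrix with $0.9H_\mu\preceq\wt H_\mu\preceq1.1H_\mu$, and let $h_\mu:=-\wt H_\mu^{-1}g$. Accept the first $\mu$ with $\|Ah_\mu\|_\infty\le1$, and set $x^+:=x+h_\mu/8$.
\end{definition}

\subsection{Progress of One Step}\label{sec:progress}

\begin{lemma}\label{lem:step}
Suppose that $w$ is $\gamma$-admissible for $b$ and that $z=Ax\in\cK$. Let $c_\gamma:=\gamma^{3/2}/8000$.
\begin{itemize}
\item Part 1. The accepted value of $\mu$ is at most $8n^2$.
\item Part 2. $G(x^+)\le G(x)-c_\gamma\min\{G(x),\lambda\sqrt{G(x)}\}$. In particular $Ax^+\in\cK$.
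\end{itemize}
\end{lemma}
\begin{proof}
If $g={\bf 0}_d$, then $x=x^*$ by Lemma~\ref{lem:convex}, and both parts are clear. So assume $g\ne{\bf 0}_d$. Write
\begin{align}\label{eq:Q}
Q_\mu:=g^\top\wt H_\mu^{-1}g=h_\mu^\top\wt H_\mu h_\mu\ge0.9\mu\|WAh_\mu\|_2^2 .
\end{align}
We will often use $\|Ah\|_\infty\le\|WAh\|_2/\lambda$.

{\bf Proof of Part 1.}
Since $F(z)\le F({\bf 0}_n)\le1$, both $\|p-b\|_2$ and $\|Wz\|_2$ are at most $\sqrt2$. By Lemma~\ref{lem:derivatives} and $1/\lambda\le n$, we get $\|W^{-1}\nabla F(z)\|_2\le3n$. Hence $Q_\mu=-\langle\nabla F(z),Ah_\mu\rangle\le3n\|WAh_\mu\|_2$. With Eq.~\eqref{eq:Q}, this gives $\|Ah_\mu\|_\infty\le4n^2/\mu$.

{\bf Proof of Part 2.}
Let $\mu$ be the accepted value, and write $h=h_\mu$ and $Q=Q_\mu$.

We first show that the step gains $Q/16$. Let $\varphi(t):=L(x+th)$, so that $\varphi'(0)=-Q$. Let $t_0\le1/8$ be maximal such that $\varphi\le\varphi(0)$ on $[0,t_0]$. On this interval $z+tAh\in\cK$. Lemma~\ref{lem:convex} and Part 2 of Fact~\ref{fac:basic} give
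\begin{align*}
\varphi''(t)\le2e^{1/2}h^\top H_1h\le4Q .
\end{align*}
So $\varphi'\le-Q/2$ on $[0,t_0]$. Maximality forces $t_0=1/8$, and hence $L(x^+)\le L(x)-Q/16$.

Next we bound $Q$ from below. Let
\begin{align*}
v:=\min\Big\{1,\frac\lambda{\|WA(x-x^*)\|_2}\Big\}\cdot(x^*-x),\qquad\Gamma:=-\langle g,v\rangle .
\end{align*}
Then $\|WAv\|_2\le\lambda$ and $\|Av\|_\infty\le1$. Convexity gives $\langle g,x-x^*\rangle\ge G(x)$. With Part 2 of Lemma~\ref{lem:convex},
\begin{align}\label{eq:Gamma}
\Gamma\ge\min\{G(x),\tfrac12\lambda\sqrt{\gamma G(x)}\}.
\end{align}
Convexity, Taylor's formula and Part 2 of Fact~\ref{fac:basic} also give
\begin{align*}
0\ge L(x+v)-L(x)\ge-\Gamma+\frac\gamma4e^{-4}\,v^\top H_1v .
\end{align*}
Thus $v^\top H_1v\le220\Gamma/\gamma$.

If $\mu>1$, then $\mu/2$ was rejected, so $\|WAh_{\mu/2}\|_2>\lambda$. Eq.~\eqref{eq:Q} gives $Q_{\mu/2}\ge0.45\mu\lambda^2$. Since $\wt H_\mu\preceq\frac{2.2}{0.9}\wt H_{\mu/2}$, we get $Q\ge\mu\lambda^2/6$. So $(\mu-1)\lambda^2\le6Q$ in all cases. By Cauchy--Schwarz,
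\begin{align*}
\Gamma^2\le Q\cdot v^\top\wt H_\mu v\le1.1\,Q\,(220\Gamma/\gamma+6Q).
\end{align*}
If $Q\le\Gamma$, this yields $Q\ge\gamma\Gamma/250$. If $Q>\Gamma$, that bound is trivial. Combining it with Eq.~\eqref{eq:Gamma} finishes the proof.
\end{proof}

\section{Smaller Weights are NP-Hard}\label{sec:hard}

Section~\ref{sec:decouple} removes the normalization from instances with few nonzero rows. Sections~\ref{sec:hard1}--\ref{sec:hard3} prove the three parts of Theorem~\ref{thm:hard}.

We reduce from Maximum Independent Set and from Positive 1-in-3 SAT. The latter asks for a Boolean assignment that makes exactly one variable true in each of a list of triples. Both problems are NP-hard \cite{gj79}.

Call $x$ a \emph{near-minimizer} if $L(x)\le\min L+n^{-3}$. Asymptotic notation refers to the size $k\to\infty$ of the combinatorial instance, with $a$ and $\eta$ fixed. Instances with bounded $k$ are solved directly. We specify a row of $A$ by its logit $(Ax)_i$.

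All our instances have rank $d$, $\|A\|\le n$ and $\|w\|_\infty\le1$. Lemma~\ref{lem:derivatives} then gives $\nabla^2L\preceq4n^2I_d$. So every point within distance $n^{-3}$ of a minimizer is a near-minimizer, and it is enough to decode near-minimizers.

\subsection{Removing the Normalization}\label{sec:decouple}

In Parts 1 and 2, all weights equal $\lambda$. We take $n=2^j$ with $aj$ an integer and $k^C\le n\le k^{2C}$, for a large constant $C=C(a)$. Then $\beta=n^{-a}$ is rational, and $B:=n\beta$ is an integer. We choose $C$ so that $B\ge k^{10}$. Define
\begin{align*}
q(y):=\frac{e^y-1}B,\qquad\Phi(z):=\sum_{i=1}^n\Big(q(z_i)^2-\frac{2b_i}\beta q(z_i)+\frac{\lambda^2}{\beta^2}z_i^2\Big).
\end{align*}
A row with target $0$ contributes at least $0$ to $\Phi$. A row with target $\beta$ contributes at least $-1$.

\begin{lemma}\label{lem:decouple}
Suppose that
\begin{itemize}
\item $A$ and $b$ vanish outside a set $J$ of $M$ rows, and $\|b\|_\infty\le\beta$;
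\item $U\ge1$ satisfies $M\le U^2B^2$ and $U^3M\beta=o(1)$;
\item $x$ is a near-minimizer with $\|p(Ax)-u\|_2\le U\beta$;
\item $x'$ satisfies $\|q(Ax')\|_2\le U$.
\end{itemize}
Then $\Phi(Ax)\le\Phi(Ax')+o(1)$.
\end{lemma}
\begin{proof}
Let $z$ be $Ax$ or $Ax'$. Put $r:=\beta q(z)$ and $\zeta:=\sum_ir_i$. Then $r$ is supported on $J$, and $p-u=(r-\zeta u)/(1+\zeta)$. We claim that
\begin{align}\label{eq:zeta}
|\zeta|=O(\sqrt MU\beta)=o(1),\qquad\|r\|_2=O(U\beta).
\end{align}
For $z=Ax'$ this is immediate. For $z=Ax$, sum $p_i-1/n$ over $i\notin J$ to get
\begin{align*}
\Big(1-\frac Mn\Big)\frac{|\zeta|}{1+\zeta}=\Big|\sum_{i\in J}(p_i-1/n)\Big|\le\sqrt MU\beta .
\end{align*}
Since $M/n\le M\beta=o(1)$, this bounds $\zeta$. Then $\|r\|_2\le(1+\zeta)U\beta+|\zeta|/\sqrt n=O(U\beta)$.

Now use the identities
\begin{align*}
\|p-u\|_2^2=\frac{\|r\|_2^2-\zeta^2/n}{(1+\zeta)^2},\qquad\langle b,p-u\rangle=\frac{\langle b,r\rangle-\zeta\|b\|_1/n}{1+\zeta}.
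\end{align*}
With Part 4 of Fact~\ref{fac:basic}, they give
\begin{align*}
|2(F(z)-F({\bf 0}_n))-\beta^2\Phi(z)|
&=O\Big(|\zeta|\|r\|_2^2+\frac{\zeta^2}n+|\zeta|\|b\|_2\|r\|_2+\frac{|\zeta|\|b\|_1}n\Big)\\
&=\beta^2\cdot O\Big(\sqrt MU^3\beta+\frac{MU^2}n+MU^2\beta+\frac{M^{3/2}U}n\Big)\\
&=\beta^2\cdot O(U^3M\beta).
\end{align*}
The second step uses Eq.~\eqref{eq:zeta}. The third uses $1/n\le\beta$ and $\sqrt M\le Un\beta$. The lemma follows, because $F(Ax)\le F(Ax')+n^{-3}$ and $n^{-3}=o(\beta^2)$.
\end{proof}

The first two hypotheses also ensure that $\|b\|_1\le M\beta\le1$.

\subsection{Proof of Part 1: the Logarithmic Threshold}\label{sec:hard1}

\paragraph{Construction.}
Take a graph on $k$ vertices with a maximum independent set $I^*$ of size $\alpha$. Choose a rational $\lambda$ with $\lambda\ln B/\beta\in[1-\eta,1-\eta/2]$. There is one variable $x_v$ for each vertex. The rows are as follows:
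\begin{itemize}
\item for each vertex $v$, $k^3$ rows with logit $x_v$ and target $\beta$;
\item for each edge $vv'$, one row with logit $x_v+x_{v'}$ and target $0$;
\item zero rows with target $0$, up to a total of $n$.
\end{itemize}
Then $M\le2k^4$ and $\|b\|_2=k^2\beta$. Let $U:=3k^2$. For large $C$, the first two hypotheses of Lemma~\ref{lem:decouple} hold.

\paragraph{A good point.}
A vertex row with logit $y$ contributes $\chi(y):=q(y)^2-2q(y)+(\lambda y/\beta)^2$ to $\Phi$. Let $y^*$ minimize $\chi$, and let $\Delta:=-\chi(y^*)$. Since $\chi(\ln B)\le-1+B^{-2}+(1-\eta/2)^2$, we have $\Delta\ge\eta/2$. From $\chi(y^*)<0$ we get $0<q(y^*)<2$ and $(\lambda y^*/\beta)^2\le1$.

Set $x'_v:=y^*$ on $I^*$ and $x'_v:=0$ elsewhere. Every logit is then $0$ or $y^*$, so $\|q(Ax')\|_2\le U$. Each edge row contributes at most $5$. Hence $\Phi(Ax')\le-k^3\alpha\Delta+5k^2$.

\paragraph{Decoding.}
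Let $x$ be a near-minimizer. Part 4 of Fact~\ref{fac:basic} gives $\|p-u\|_2^2\le2\|b\|_2\|p-u\|_2+2n^{-3}$, so $\|p-u\|_2\le U\beta$. By Lemma~\ref{lem:decouple},
\begin{align}\label{eq:hard1}
\Phi(Ax)\le-k^3\alpha\Delta+6k^2 .
\end{align}
Let $I:=\{v:x_v\ge\frac12\log_2B\}$. The threshold lies between $0.72\ln B$ and $0.73\ln B$. An edge inside $I$ would have $q\ge B^{0.44}-1\ge k^4$. Then $\Phi(Ax)\ge k^8-k^4$, contrary to Eq.~\eqref{eq:hard1}. So $I$ is independent.

For $v\notin I$ we have $q(x_v)\le B^{-0.27}\le k^{-2}$, and thus $\chi(x_v)\ge-2k^{-2}$. Hence $\Phi(Ax)\ge-k^3|I|\Delta-2k^2$. With Eq.~\eqref{eq:hard1}, this gives $\alpha-|I|\le8/(k\Delta)<1$. So $I$ is a maximum independent set. \qed

\subsection{Proof of Part 2: the Constant \texorpdfstring{$\sqrt8$}{sqrt 8}}\label{sec:hard2}

\paragraph{Construction.}
Take an instance of Positive 1-in-3 SAT with variables $1,\dots,k-1$ and at most $k^3$ triples. Let $\lambda/\beta$ be a fixed rational number in $[(1-\eta)/\sqrt8,1/\sqrt8)$, and put $\rho:=\lambda^2/\beta^2<1/8$. Let $s_0$ be a rational number with $|s_0-\ln(B/4)|\le1/B$. Note that $s_0=O(\ln k)$. The variables are $x=(s,y_0,\dots,y_{k-1})$. The rows are as follows:
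\begin{itemize}
\item $k^8B^2$ \emph{anchor} rows with logit $s/(\rho Bs_0)$ and target $\beta$;
\item for each $j\in\{0,\dots,k-1\}$, a \emph{pair} of rows with logits $s+y_j$ and $s-y_j$ and target $\beta$;
\item for each triple $\{j_1,j_2,j_3\}$, one row with logit $y_0+y_{j_1}+y_{j_2}+y_{j_3}$ and target $0$;
\item zero rows with target $0$, up to a total of $n$.
\end{itemize}
Then $M\le2k^8B^2$. Let $U:=k^5$. We have $M\le U^2B^2$ and $U^3M\beta\le2k^{23}n^{2-3a}$. Because $a>2/3$, this is $o(1)$ for large $C$.

\paragraph{A double well.}
Define
\begin{align*}
\phi(y):=\Big(\frac{e^y}4-1\Big)^2+\Big(\frac{e^{-y}}4-1\Big)^2+2\rho y^2=\phi(0)+\Big(2\rho-\frac14\Big)y^2+\sum_{i\ge2}\frac{4^i/8-1}{(2i)!}y^{2i}.
\end{align*}
The coefficient of $y^2$ is negative, and all later coefficients are positive. So $\phi$ is a strictly convex function of $y^2$ that first decreases and then tends to infinity. It has exactly two minimizers $\pm y^*$, where $y^*>0$ depends only on $\rho$. Put $\phi^*:=\phi(y^*)$.

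\paragraph{Contributions to $\Phi$.}
Let $\xi:=s/s_0$. If $\xi=O(1)$, an anchor row has $q=\xi/(\rho B^2)+O(B^{-3})$. The anchors then contribute
\begin{align}\label{eq:anchor}
\frac{k^8}\rho\big((\xi-1)^2-1\big)+o(1)
\end{align}
in total, since $k^8/B=o(1)$. A pair contributes
\begin{align*}
\psi(s,y):=\sum_{\pm}\Big(\frac{e^{s\pm y}-1}B-1\Big)^2-2+2\rho(s^2+y^2).
\end{align*}
Suppose that $|s-s_0|=O(k^{-3})$, so that $e^s/B=1/4+O(k^{-3})$. The two squares then differ from those in $\phi$ by $O(k^{-3})(1+e^{\pm y})^2=O(k^{-3})(1+\phi(y))$. Hence, uniformly in $y$,
\begin{align}\label{eq:pair}
\psi(s,y)=(1+O(k^{-3}))\,\phi(y)-2+2\rho s_0^2+O(k^{-2}).
\end{align}

\paragraph{A good point.}
Assume that the instance is satisfiable. Let $x'$ have $s=s_0$ and $y_0=y^*$. Let $y_j=y^*$ for true variables and $y_j=-y^*$ for false ones. All triple rows then have logit $0$, and $\|q(Ax')\|_2^2=O(k)$. By Eq.~\eqref{eq:anchor} and Eq.~\eqref{eq:pair},
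\begin{align*}
\Phi(Ax')=\Phi_0+o(1),\qquad\text{where}\quad\Phi_0:=-k^8/\rho+k(\phi^*-2+2\rho s_0^2).
\end{align*}

\paragraph{Decoding.}
Let $x$ be a near-minimizer. We have $n\lambda=\sqrt\rho B\to\infty$ and $\|b\|_2\le\sqrt\beta=o(\sqrt n\lambda)$. So Lemma~\ref{lem:local} applies with $\gamma=1/2$. Also
\begin{align}\label{eq:hardS}
S\le2\|b\|_2/(n\lambda)=O(k^4\beta).
\end{align}
Part 2 of that lemma gives $\cE(Ax)=O(k^8\beta^2)$. Hence $\|p-u\|_2\le U\beta$. The anchors contribute $k^8\beta^2\xi^2/\rho$ to $\|WAx\|_2^2$, so $\xi=O(1)$. Lemma~\ref{lem:decouple} now gives $\Phi(Ax)\le\Phi_0+o(1)$.

Each pair contributes at least $-2$, and each triple at least $0$. By Eq.~\eqref{eq:anchor}, we get $k^8(\xi-1)^2=O(k\ln^2k)$. Thus $|s-s_0|=O(k^{-3})$, and Eq.~\eqref{eq:pair} applies. Summing all the contributions again,
\begin{align*}
\frac12\sum_{j=0}^{k-1}(\phi(y_j)-\phi^*)+\rho\sum_{\text{triples}}(y_0+y_{j_1}+y_{j_2}+y_{j_3})^2\le o(1).
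\end{align*}
So every $|y_j|$ is within $y^*/4$ of $y^*$, and every triple logit has absolute value less than $y^*$. For each triple, the signs of $y_0,y_{j_1},y_{j_2},y_{j_3}$ therefore sum to an even integer of absolute value less than $2$. That integer is $0$.

Declare variable $j$ true if $y_j$ has the sign of $y_0$. This is a satisfying assignment whenever one exists. Testing it decides the instance. \qed

\medskip
These instances satisfy (F) and the first inequality of (B) with $\gamma=1/2$. By Eq.~\eqref{eq:hardS}, they have $S/\lambda=O(n^{4/C})$. Since $C$ can be any large constant, the requirement $w_i\ge S$ cannot be relaxed by a power of $n$.

\subsection{Proof of Part 3: the Floor}\label{sec:hard3}

\paragraph{Construction.}
Take a graph on $k$ vertices with a maximum independent set $I^*$ of size $\alpha$. Let $n$ be the least power of $4$ that is at least $k^8$. Put $\Lambda:=\log_2n$, $N:=2k^2$ and $\lambda:=1/(400\Lambda\sqrt n)\ge1/(600\sqrt n\ln n)$. The variables are $t$ and one $x_v$ for each vertex. We abbreviate $s:=400\Lambda t$, so that $\lambda^2s^2=t^2/n$. The logits are as follows:
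\begin{itemize}
\item $t$ in row $1$, and $-t$ in row $2$;
\item in the \emph{graph} rows, $N$ copies of $x_v$ for each vertex $v$, and $x_v+x_{v'}+s$ for each edge $vv'$;
\item $-s$ in all remaining rows, which we call \emph{filler} rows.
\end{itemize}
Let $b=e_1/2$ and $w_1=1$, and let all other weights be $\lambda$. There are $M\le3k^3$ graph rows.

Let $Z$ be the sum of $e^{z_i}$ over all rows, and let $Y$ be the sum over the graph rows. Put $\pi:=Y/Z$ and $m:=p_1+p_2=2\cosh(t)/Z$. Since $p_1-p_2=m\tanh t$,
\begin{align}\label{eq:heavy}
(p_1-\tfrac12)^2+p_2^2=\tfrac12(m-\tfrac12)^2+\tfrac12(\tfrac12-m\tanh t)^2 .
\end{align}

\paragraph{Good points.}
Fix any $t\in[0.01,0.5]$, so that $s\ge4\Lambda$, and any desired value $Y\in[0.1,16]$. Set $x_v:=\xi$ on $I^*$ and $x_v:=-2s$ elsewhere. The sum over the graph rows is at most $M/n$ at $\xi=-\Lambda$, and at least $N$ at $\xi=0$. So it equals $Y$ for some $\xi\in[-\Lambda,0]$.

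The $N\alpha$ rows of $I^*$ then have equal probabilities. All other graph rows have logits in $[-3s,-s]$. The graph rows therefore contribute at most
\begin{align}\label{eq:graph}
\frac{\pi^2}{N\alpha}+Me^{-2s}+9M\lambda^2s^2\le\frac{\pi^2}{N\alpha}+\frac{4M}n
\end{align}
to $2L$. The filler rows have total probability at most $n^{-3}$, and they contribute at most $t^2+o(1)$. Now take $t=1/16$, and choose $Y\in[1,3]$ so that $m=1/2$. By Eq.~\eqref{eq:heavy},
\begin{align*}
2\min L\le\tfrac18(1-\tanh\tfrac1{16})^2+\tfrac2{256}+o(1)<0.119 .
\end{align*}

\paragraph{Decoding.}
A near-minimizer has $2L\le0.12$. By Eq.~\eqref{eq:heavy} and $w_1=1$, it satisfies
\begin{align*}
0.005+\tfrac12(m-\tfrac12)^2+t^2\le\tfrac12m\tanh t .
\end{align*}
So $t>0$, and the right side is at most $t/2$. It follows that $t\in[0.01,0.5]$ and $(m-\frac12)^2\le1/8$. Hence $Z\in[2,16]$, $\pi\ge0.14$ and $Y\in[0.1,16]$.

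Let $I:=\{v:x_v>-\Lambda\}$. An edge inside $I$ would have a logit above $2\Lambda$, contrary to $Z\le16$. So $I$ is independent. The rows of the vertices outside $I$ have total probability at most $M/n$.

Suppose that $|I|\le\alpha-1$. Then at most $N|I|+k^2\le N(\alpha-\frac12)$ graph rows carry a total probability of at least $\pi-M/n$. By Cauchy--Schwarz, they contribute to $2L$ at least
\begin{align*}
\frac{(\pi-M/n)^2}{N(\alpha-\frac12)}\ge\frac{\pi^2}{N\alpha}+\frac{\pi^2}{4k^4}-\frac{2M}n .
\end{align*}
Pass to the good point with the same $t$ and $Y$. This keeps $Z$, and hence the contribution of every row that is not a graph row. By Eq.~\eqref{eq:graph}, it lowers $2L$ by at least $\pi^2/(4k^4)-6M/n>2n^{-3}$. This is a contradiction, so $|I|=\alpha$. \qed

\medskip
The targets in all three parts can be made into probability vectors. Adding $(1-\|b\|_1)/n$ to each entry of $b$ changes $L$ only by a constant, and changes $\|b\|_\infty$ by at most $1/n$.

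\section{Main Result}\label{sec:main}

\begin{algorithm}[!ht]
\caption{Damped approximate Newton method, started at the origin.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{GlobalSoftmaxRegression}{$A,b,w,T,\delta$}\Comment{Theorem~\ref{thm:main}}
\State $x_0\gets{\bf 0}_d$, \ $\delta_1\gets\delta/(T\log_2(16n^2))$
\For{$t=0\to T-1$}
\State $p\gets p(Ax_t)$
\State $g\gets A^\top(p\circ(p-b)-\langle p,p-b\rangle p+W^2Ax_t)$
\For{$\mu=1,2,4,\dots$ up to $8n^2$}
\State $\wt D\gets\textsc{SubSample}(2\diag(p)^2+\mu W^2,A,\delta_1)$\Comment{Lemma~\ref{lem:sample}}
\State $h\gets-(A^\top\wt DA)^{-1}g$
\State {\bf if} $\|Ah\|_\infty\le1$ {\bf then break}
\EndFor
\State $x_{t+1}\gets x_t+h/8$
\EndFor
\State\Return $x_T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm:main}
Let $A,b,w$ be as in Definition~\ref{def:problem}, and let $\lambda,S$ be as in Eq.~\eqref{eq:S}. Suppose that
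\begin{itemize}
\item $w$ is $\gamma$-admissible for $b$;
\item $l\in(0,1]$ satisfies $A^\top W^2A\succeq l\cdot I_d$;
\item $\epsilon,\delta\in(0,0.1)$.
\end{itemize}
Then $L$ has a unique global minimizer $x^*$. Run Algorithm~\ref{alg:main} for
\begin{align*}
T=\Theta\big(\gamma^{-2}(S/\lambda+\log(1/(\gamma l\epsilon)))\big)
\end{align*}
iterations, with a sufficiently large absolute constant. With probability at least $1-\delta$, its output $\wt x$ satisfies
\begin{align*}
\|\wt x-x^*\|_2\le\epsilon\qquad\text{and}\qquad L(\wt x)\le L(x^*)+\epsilon .
\end{align*}
One iteration takes $O((n+\nnz(A)+d^\omega)\poly\log(nT/\delta))$ time. Moreover $S/\lambda\le\sqrt n$, and $S/\lambda=O(1)$ if $\lambda\ge n^{-2/3}\ln^{1/3}n$.
\end{theorem}
\begin{proof}
Uniqueness is Part 2 of Lemma~\ref{lem:convex}.

{\bf Cost and failure probability.}
An iteration calls Lemma~\ref{lem:sample} at most $\log_2(16n^2)$ times. Each matrix $A^\top\wt DA$ is formed and inverted in $\wt O(d^\omega)$ time. The remaining work is $O(n+\nnz(A))$ per call. By a union bound, all calls succeed with probability at least $1-\delta$. We condition on this event. By induction, Lemma~\ref{lem:step} then applies to every iteration.

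{\bf Number of iterations.}
Let $G_t:=G(x_t)$. We have $G_0\le1$. If $\lambda<3$, Lemma~\ref{lem:local} also gives $G_0\le2S^2/\gamma$. In both cases,
\begin{align*}
\sqrt{G_0}/\lambda\le1+\sqrt{2/\gamma}\cdot S/\lambda .
\end{align*}
While $G_t\ge\lambda^2$, Lemma~\ref{lem:step} gives $\sqrt{G_{t+1}}\le\sqrt{G_t}-c_\gamma\lambda/2$. This phase lasts $O(\gamma^{-2}(1+S/\lambda))$ iterations. Afterwards $G_{t+1}\le(1-c_\gamma)G_t$. Hence $G_T\le\gamma l\epsilon^2/4\le\epsilon$. Part 2 of Lemma~\ref{lem:convex} gives $\|x_T-x^*\|_2\le\epsilon$.

{\bf Size of $S/\lambda$.}
If $\lambda\ge3$, then $S\le1$. Otherwise both bounds follow from Part 1 of Lemma~\ref{lem:local} and $C_\gamma\le K\le3n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
{\bf Proof of Part 1.}
Take $\gamma=1/2$. For large $n$ we have $K\ge n^{0.4}\ge C_\gamma$, so $\ln(nw_i)\ge\ln K\ge0.4\ln n$. Hence $\frac1{40}\sqrt n\lambda\ln K\ge1\ge\|b\|_2$ and $\frac12w_i\ln(nw_i)\ge b_i$. These are (F) and Eq.~\eqref{eq:weak}. Part 1 of Lemma~\ref{lem:local} gives $S/\lambda=o(1)$, so every row satisfies (B). The smallest allowed weights have $\sum_iw_i^2\le(25+10^4)/\ln^2n$.

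{\bf Proof of Part 2.}
Take $\gamma=\eta/3$, so that $(1-\gamma)(1+\eta)>1$. We have $\ln(n\lambda^*)=(1-o(1))\ln(n\beta)$, which gives Eq.~\eqref{eq:weak}. Also $\|b\|_2\le\sqrt\beta=o(\sqrt n\beta)$, which gives (F). If $a\ge2/3$, every row satisfies (A). If $a<2/3$, then $K\ge n^{1-a}/\ln n$. Part 1 of Lemma~\ref{lem:local} gives $S/\lambda=o(1)$, so every row satisfies (B).
\end{proof}

\paragraph{Bit complexity.}
For fixed $\gamma$, admissible instances with rational entries can also be solved in deterministic polynomial time in the bit model. So the thresholds above compare algorithms and hardness in the same model.

To see this, put $\kappa:=4n^2$ and $H:=A^\top W^2A$. Lemma~\ref{lem:derivatives} gives $\nabla^2L\preceq\kappa H$ everywhere. Hence the step $x\mapsto x-\kappa^{-1}H^{-1}g$, with $g=\nabla L(x)$, lowers $L$ by at least $g^\top H^{-1}g/(2\kappa)$. If $Ax\in\cK$, Lemma~\ref{lem:convex} shows that this is at least $\gamma G(x)/(2\kappa)$.

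Run $T=\lceil(4\kappa/\gamma)\ln(1/\epsilon)\rceil$ such steps from the origin. Round each step so that the error changes $L$ by at most $\gamma\epsilon/(4\kappa T)$. While $G\ge\epsilon$, the point $Ax$ stays in $\cK$, and $G$ shrinks by a factor $1-\gamma/(4\kappa)$ per step. From then on, $G$ stays below $2\epsilon$. All iterates have $\|WAx\|_2=O(1)$, so the required precision is polynomial in the input length and $\log(1/\epsilon)$.

\end{document}
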